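# Scale-free Linear Time-invariant Protocols for Heterogeneous Discrete-time Agents on Strongly Connected Networks: A Design and a Lower Bound on the Message Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers heterogeneous discrete-time agents with $p$ outputs that need be neither introspective nor right-invertible. The agents are stabilizable and detectable, with eigenvalues in the closed unit disc, and they know a common polynomial annihilating their unit-circle dynamics. We construct a scale-free linear time-invariant protocol that synchronizes their outputs and messages on every strongly connected graph, with vanishing inputs. For the polynomial $(z-1)^\nu$ its messages have dimension $p\nu^2$. For $p\ge2$, every scale-free linear time-invariant design that synchronizes outputs and messages for this class needs dimension at least $p\nu^2-2(\nu-1)^2-p$. Thus quadratic growth is unavoidable when $p\ge3$. We also exhibit four double-integrator models for which no such design, of any dimension, has vanishing messages.

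## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is scale-free if it is designed without knowledge of the graph or of the number of agents. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] gave such protocols in discrete time. Their protocols are collaborative: agents measure relative outputs and also exchange a message over the same network. They cover identical agents that cannot measure their own state (non-introspective agents), and non-identical agents that are both introspective and right-invertible. In either case the message has the dimension of one agent model or one target model, and it tends to zero.

For homogeneous MAS, neutrally stable agents need no knowledge of the graph [2], and conditions for designs without messages appear in [3]. Standard consensus laws for integrator chains can lose stability as the network grows [4], which the serial design of [5] avoids. Adaptive scale-free protocols are studied in [6].

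For heterogeneous MAS, synchronization requires a common internal model [7], described in [8] as an intersection of the agents. Non-introspective continuous-time agents are treated in [9] under right-invertibility, and in [10] under solvability of regulator equations. These designs make the agents follow a designated root. Other approaches let the agents agree on model parameters online [11], or settle for approximate synchronization [12].

We ask what happens to [1] when introspection and right-invertibility are both removed. An agent then does not know which motions the others can produce. For linear time-invariant (LTI) protocols that synchronize outputs and messages on all strongly connected graphs, we show the following.

- A scale-free design exists under the assumptions that [1] makes for identical agents, given a common polynomial annihilating the unit-circle dynamics. For $(z-1)^\nu$ it uses $p\nu^2$ scalars per message (Theorem 1).
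- For $p\ge2$, at least $p\nu^2-2(\nu-1)^2-p$ scalars are needed, even though the agents in the proof have order at most $p\nu$ (Theorem 2).
- The messages cannot always be made to vanish (Theorem 3).
- For $p\geq3$ the growth remains quadratic for introspective agents, provided that their common motions are preserved (Theorem 4).

We know of no earlier bound forcing such messages to grow faster than the order of the agents.

The design combines the error dynamics of [1] with projected consensus [13, 14] and a triangular structure similar to that of [5]. Its new ingredient is a larger realization of the common model. The lower bounds use Burnside's trace argument (see [15]) and Gallai's theorem [16].

### Notations and definitions

We write $\sigma$ for the forward shift and $\Delta=\sigma-1$. A matrix is Schur stable if its spectral radius is less than one.

As in [1], a directed graph with weights $a_{ij}\ge0$ and $a_{ii}=0$ defines a row stochastic matrix $D=[d_{ij}]$, with $d_{ij}=a_{ij}/(1+\sum_l a_{il})$ for $j\ne i$. Its diagonal is positive. Every row stochastic matrix with positive diagonal arises in this way, from $a_{ij}=d_{ij}/d_{ii}$. A *root* is a node with a directed path to every other node. The graph is strongly connected if all nodes are roots.

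## 2 Heterogeneous MAS with Non-introspective Agents

Consider the agents

$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k)\in\mathbb R^p. \tag{1}$$

Fix a monic real polynomial $\chi$ of degree $r\ge1$ with all roots on the unit circle. Let $\nu_\lambda$ be the multiplicity of the root $\lambda$, and let $\nu=\max_\lambda\nu_\lambda$.

**Assumption 1.** Each agent is stabilizable and detectable. In suitable coordinates $A_i=\operatorname{diag}\{A_{i,0},A_{i,s}\}$, where $\chi(A_{i,0})=0$ and $A_{i,s}$ is Schur stable.

We partition $x_i$, $B_i$ and $C_i$ accordingly, and denote the set of these models by $\mathbb A(p,\chi)$. Any finite list of stabilizable, detectable models with $p$ outputs and eigenvalues in the closed unit disc lies in some $\mathbb A(p,\chi)$. The sequences $C_{i,0}A_{i,0}^kx$ are called the *free motions* of agent $i$.

Agent $i$ sends a message $\rho_i\in\mathbb R^q$ and receives only

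$$\zeta_i=\sum_j d_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_jd_{ij}(\rho_i-\rho_j).$$

Its protocol has any finite order and the form

$$\begin{aligned}
x_{i,c}(k+1)&=A_{i,c}x_{i,c}+B_{i,c}\zeta_i+C_{i,c}\hat\zeta_i,\\
u_i&=E_{i,c}x_{i,c}+F_{i,c}\zeta_i+G_{i,c}\hat\zeta_i,\qquad \rho_i=N_{i,c}x_{i,c}.
\end{aligned}\tag{2}$$

This is the form in [1, Problem 2] without the local measurement.

**Problem 1.** Given a set $\mathbb A$ of models, assign one protocol (2) to each model, with a common $q$, such that

$$y_i(k)-y_j(k)\to0,\qquad \rho_i(k)-\rho_j(k)\to0 \tag{3}$$

for every $N$, every choice of $N$ agents from $\mathbb A$, every strongly connected graph and all initial conditions.

The second condition in (3) says that $\hat\zeta_i\to0$. It is not part of the problem statements in [1], but Protocols 1–3 of [1] satisfy it. Our lower bounds use it.

**Protocol Design**

The agents find their common motions by averaging and projecting. They do so in a larger realization of the common model, in which the dynamics and all the projections are block triangular together.

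---

**Protocol 1: Scale-free design for heterogeneous non-introspective agents**

*Step 1.* Let $(C,A)$ realize $\chi(\sigma)y=0$ on $\mathcal M=\mathbb R^{pr}$, with state $(y(k),\dots,y(k+r-1))$. Write $A=S+Z$, where $S$ is semisimple, $Z^\nu=0$, and both are real polynomials in $A$. Fix an inner product for which $S$ is orthogonal. Choose $H$ with $A-HC$ Schur stable.

*Step 2.* Form the orthogonal direct sum

$$\tilde{\mathcal M}=\bigoplus_{|l|<\nu}Z^{|l|}\mathcal M,$$

with elements $e=(e^l)$ and the convention $e^\nu=0$. Define

$$(\tilde Ze)^l=\begin{cases}e^{l+1},&l\ge0,\\ Ze^0-e^1,&l=-1,\\ Ze^{l+1},&l\le-2,\end{cases}\qquad
(\iota x)^l=\begin{cases}Z^lx,&l\ge0,\\0,&l<0,\end{cases}\qquad \pi e=\sum_{l\le0}e^l .$$

Let $\tilde S$ act as $S$ on each summand, and put $\tilde A=\tilde S+\tilde Z$. Steps 1 and 2 are the same for all agents.

*Step 3.* Agent $i$ forms $O_i=\operatorname{col}(C_{i,0}A_{i,0}^l)_{l=0}^{r-1}$. This matrix is injective, with $AO_i=O_iA_{i,0}$ and $CO_i=C_{i,0}$. Put

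$$\mathcal V_i=\operatorname{im}O_i,\qquad \tilde{\mathcal V}_i=\bigoplus_{|l|<\nu}(\mathcal V_i\cap Z^{|l|}\mathcal M).$$

Let $\Pi_i$ be the orthogonal projection onto $\tilde{\mathcal V}_i$, and choose $K_i$ with $A_{i,0}-B_{i,0}K_i$ Schur stable. The protocol is

$$\begin{aligned}
\xi_i(k+1)&=A_{i,s}\xi_i+B_{i,s}u_i,\\
\theta_i(k+1)&=(A-HC)\theta_i+O_iB_{i,0}u_i-HC_{i,s}\xi_i,\\
\hat x_i(k+1)&=(A-HC)\hat x_i+H\zeta_i,\\
\eta_i(k+1)&=\tilde A\eta_i+\iota O_iB_{i,0}u_i+\tilde A\Pi_i(\iota\hat x_i-\hat\zeta_i),\\
u_i&=-K_iO_i^{-1}\pi\eta_i,\qquad \rho_i=\eta_i-\iota\theta_i .
\end{aligned}\tag{4}$$

The state space of $\eta_i$ is $\tilde{\mathcal V}_i$, and $O_i^{-1}$ is the inverse of $O_i$ on $\mathcal V_i$.

---

**Theorem 1.** *Protocol 1 solves Problem 1 for $\mathbb A(p,\chi)$ with $q=p\sum_\lambda\nu_\lambda^2$. Moreover, $u_i\to0$, the outputs approach a free motion common to all agents, and every common free motion occurs. The same holds on any graph with a root, provided that every free motion common to the roots is a free motion of all agents.*

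We need two lemmas. The first also shows that (4) is well defined.

**Lemma 1.** *We have $\tilde A\iota=\iota A$, $\pi\tilde A=A\pi$, $\pi\iota=I$ and $\dim\tilde{\mathcal M}=p\sum_\lambda\nu_\lambda^2$. The space $\tilde{\mathcal V}_i$ is invariant under $\tilde S$ and $\tilde Z$, and $\iota\mathcal V_i\subseteq\tilde{\mathcal V}_i$, $\pi\tilde{\mathcal V}_i=\mathcal V_i$.*

*Proof of Lemma 1.* The definitions and $Z^\nu=0$ give $\tilde Z\iota=\iota Z$ and $\pi\iota=I$. For $\nu\ge2$, since $Ze^{-(\nu-1)}=0$,

$$\pi\tilde Ze=e^1+(Ze^0-e^1)+\sum_{l\le-2}Ze^{l+1}=Z\pi e .$$

For $\nu=1$ both sides are zero. Since $S$ commutes with $Z$, the identities for $\tilde A$ follow. The statements about $\tilde{\mathcal V}_i$ hold because $\mathcal V_i$ is invariant under $S$ and $Z$.

Finally, $A$ has $p$ Jordan blocks of size $\nu_\lambda$ at $\lambda$. Each contributes $\sum_{|l|<\nu_\lambda}(\nu_\lambda-|l|)=\nu_\lambda^2$ to the dimension. ∎

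**Lemma 2.** *Under either graph hypothesis of Theorem 1, the matrix $\Phi=\operatorname{diag}\{\tilde A\Pi_i\}(D\otimes I)$ leaves $\mathcal S=\mathbf 1\otimes\bigcap_i\tilde{\mathcal V}_i$ invariant and induces a Schur stable map on $\tilde{\mathcal M}^N/\mathcal S$.*

*Proof of Lemma 2.* Invariance follows from Lemma 1. Both $\mathcal S$ and the projections split over the index $l$, while $\tilde Z$ is strictly triangular in $l$. We may therefore replace $\Phi$ by $\Phi_0=\operatorname{diag}\{\tilde S\Pi_i\}(D\otimes I)$ without changing the spectrum on the quotient.

Suppose first that the graph is strongly connected. Choose a positive row vector $\gamma$ with $\gamma D=\gamma$, and put $\|e\|^2=\sum_i\gamma_i|e_i|^2$. Then

$$\|\Phi_0e\|^2=\sum_i\gamma_i\Big|\Pi_i\sum_jd_{ij}e_j\Big|^2\le\sum_{i,j}\gamma_id_{ij}|e_j|^2=\|e\|^2 .$$

As $d_{ii}>0$, equality forces $e_i=e_j$ along every edge, and then $e_i\in\tilde{\mathcal V}_i$ for all $i$. Thus equality holds only on $\mathcal S$, and the induced map has norm less than one.

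In general, the roots form a strongly connected subgraph with no incoming edges. By hypothesis, the intersection of their spaces $\tilde{\mathcal V}_i$ is the intersection over all agents, so the preceding argument covers their components. It remains to consider the invariant subspace on which these components vanish. There $|(\Phi_0e)_i|\le\sum_jd_{ij}|e_j|$. The principal submatrix of $D$ on the other nodes is Schur stable, because each of them is reachable from a root. ∎

*Proof of Theorem 1.* Put $m_i=O_ix_{i,0}$. Then

$$(m_i-\theta_i)(k+1)=(A-HC)(m_i-\theta_i)+Hy_i-HC_{i,s}(x_{i,s}-\xi_i).$$

Since $x_{i,s}-\xi_i$ decays exponentially, so does

$$\varepsilon_i=\hat x_i-\sum_jd_{ij}\big((m_i-\theta_i)-(m_j-\theta_j)\big).$$

Let $e_i=\iota m_i-\eta_i\in\tilde{\mathcal V}_i$. We have $\iota\hat x_i-\hat\zeta_i=\iota\varepsilon_i+\sum_jd_{ij}(e_i-e_j)$, and hence

$$e_i(k+1)=\tilde A\Pi_i\Big(\sum_jd_{ij}e_j-\iota\varepsilon_i\Big).$$

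By Lemma 2, $e_i-e_j$ and $\iota\hat x_i-\hat\zeta_i$ decay exponentially.

By Lemma 1, $O_i^{-1}\pi\eta_i$ is governed by $A_{i,0}-B_{i,0}K_i$ with an exponentially decaying input. Therefore $\pi\eta_i$, $u_i$, $x_{i,s}$, $\xi_i$ and $\theta_i$ decay exponentially. Now (3) follows from

$$m_i=\pi e_i+\pi\eta_i,\qquad y_i=Cm_i+C_{i,s}x_{i,s},\qquad \rho_i=\iota m_i-e_i-\iota\theta_i .$$

Since $u_i$ decays exponentially, $y_i$ approaches a free motion of agent $i$. These motions coincide, because no nonzero solution of $\chi(\sigma)y=0$ tends to zero. Conversely, agents that start on a common free motion with zero protocol states remain on it. ∎

**Remark 1.** The condition on the roots is necessary for any protocol (2) with $u_i\to0$. Roots that start on a common free motion with zero protocol states remain on it, so every other agent must be able to follow it with vanishing input.

## 3 Lower Bounds for Non-introspective Agents

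No restriction is placed here on the order of the protocols or on how they depend on the models.

**Theorem 2.** *Let $p\ge2$ and $\chi=(z-1)^\nu$. Every solution of Problem 1 for $\mathbb A(p,\chi)$ satisfies*

$$p+q\ \ge\ p\nu^2-2(\nu-1)^2 .$$

*This holds even if $\mathbb A$ contains only the controllable and observable models with $(A_i-I)^\nu=0$, which have order at most $p\nu$.*

**Theorem 3.** *Let $\mathbb A$ consist of the double integrator $\Delta^2x=u$ with the four outputs*

$$(x,0),\qquad(x,\Delta x),\qquad(0,x),\qquad(\Delta x,x). \tag{5}$$

*No solution of Problem 1, for any $q$, has $\rho_i\to0$ for all strongly connected networks and all initial conditions.*

**Remark 2.** By Theorem 2, the least possible $q$ is at least $1-2/p-1/\nu^2$ times that of Protocol 1. We do not determine it exactly. For $p=2$ the lower bound is only linear in $\nu$.

### 3.1 Levels of polynomial signals

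Fix a solution of Problem 1 and put $n=p+q$. Let $w_i=(y_i,\rho_i)$ and $v_i=\sum_jd_{ij}w_j$, so that $(\zeta_i,\hat\zeta_i)=w_i-v_i$. An agent of model $\tau$, together with its protocol, is a strictly proper system from $v_i$ to $w_i$. Denote its transfer matrix by $T_\tau(z)$. We discard its unobservable part, which affects no $w_i$.

Let $\mathcal P$ be the space of polynomial sequences in $\mathbb R^n$. Let $\mathcal U_\tau\subseteq\mathcal P$ consist of the sequences $w$ that this system can generate with $\zeta=\hat\zeta=0$. This space is invariant under $\Delta$. By (2),

$$(y,0)\in\mathcal U_\tau\quad\text{for every polynomial free motion }y\text{ of }\tau. \tag{6}$$

Put $s=z-1$, and let $\mathcal O$ be the ring of real rational functions without a pole at $1$. The map $\varphi\mapsto[\varphi]$, where $[\varphi](k)=\operatorname{Res}_{z=1}z^k\varphi(z)$, identifies $\mathbb R(z)^n/\mathcal O^n$ with $\mathcal P$. A matrix $T$ over $\mathcal O$ acts on $\mathcal P$ by $T[\varphi]=[T\varphi]$, and $s$ acts as $\Delta$.

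Let $\mathcal T$ be the convex hull of all $T_\tau$. Let $\Gamma$ be the set of all finite products, including $I$, of the matrices

$$zT\quad\text{and}\quad\Theta_T=(1-z^{-1})(I-T)^{-1},\qquad T\in\mathcal T .$$

**Lemma 3.**

1. *Each system from $v_i$ to $w_i$ is asymptotically stable.*
2. *If $T=\sum_\tau\gamma_\tau T_\tau$ is a finite convex combination with positive weights, the kernel of $I-T$ on $\mathcal P$ is $\bigcap_\tau\mathcal U_\tau$.*
3. *Every $Y\in\Gamma$ has spectral radius at most one at every real $z>1$.*
4. *For $T\in\mathcal T$, $\det(I-T)$ vanishes at $1$ to order at most $n$. In particular, $\dim\mathcal U_\tau\le n$.*

*Proof of Lemma 3.* (1) Two copies of an agent with all $d_{ij}=1/2$ receive the same $v$. Their outputs must converge to each other from all initial states. With observability, this gives stability.

(2) By part 1, the only polynomial response to $v\in\mathcal P$ is $T_\tau v$. Hence $\mathcal U_\tau=\ker(I-T_\tau)$, which gives one inclusion. Conversely, let $Tv=v$. The signals $w_\tau=T_\tau v$ form a trajectory of the network in which every row of $D$ is $(\gamma_\tau)$. By (3) they are equal to each other, hence to $v$.

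(3) We first show that, for every strongly connected network,

$$\det\big(I-\operatorname{diag}\{T_{\tau_i}(z)\}(D\otimes I)\big)\ne0\qquad(|z|>1). \tag{7}$$

A null vector $w$ would give the complex trajectory $z^kw$. By (3) its components would be equal, so $\det(I-T_{\tau_1}(z))=0$. By Hurwitz's theorem, $I-\mu T_{\tau_1}(z')$ would then have a null vector $w'$ for some $\mu\in(0,1)$ and $|z'|>1$. Two copies of this agent with $d_{12}=d_{21}=(1-\mu)/2$ would have the trajectory $z'^k(w',-w')$, contradicting (3).

Next let $Y=T_{\tau_1}\cdots T_{\tau_l}$, and suppose that its spectral radius exceeds one somewhere in $|z|>1$. Since $Y(\infty)=0$, it has an eigenvalue of modulus one at another such point. By Hurwitz's theorem we can move that point slightly so that the eigenvalue is a root of unity.

Repeat the list $\tau_1,\dots,\tau_l$ a suitable number of times around a directed cycle. The determinant in (7) then has a zero when $D$ is the cyclic permutation matrix $P$. By Hurwitz's theorem it also has one for $D=(1-\epsilon)P+\epsilon I$ with small $\epsilon>0$, a contradiction.

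Thus $|\operatorname{tr}Y(z)|\le n$ for $|z|>1$. As $Y=O(z^{-l})$ at infinity, the Schwarz lemma gives $|\operatorname{tr}(z^lY(z))|\le n$.

Fix a real $z>1$. The closed convex hull of all products of the matrices $zT_\tau(z)$, including $I$, is closed under multiplication and has bounded traces. Its elements therefore have spectral radius at most one. It contains $zT(z)$, and also

$$\Theta_T(z)=\sum_{j\ge0}(1-z^{-1})z^{-j}\,(zT(z))^j .$$

Hence it contains the value at $z$ of every element of $\Gamma$.

(4) By part 3, $|\det(I-T(z))|\ge(1-1/z)^n$ for real $z>1$. By the Smith form over $\mathcal O$, the order of the zero at $1$ equals the dimension of the kernel on $\mathcal P$. ∎

The next lemma assigns a level to each polynomial signal. It says that two sets of agents with sufficiently close signals have a common signal nearby.

**Lemma 4.** *There is a function $\ell:\mathcal P\to\mathbb Q\cup\{-\infty\}$ with the following properties.*

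1. *Each set $\{\ell\le t\}$ is a subspace, and $\ell(w)=-\infty$ exactly when $w=0$.*
2. *$\ell(\Delta w)\le\ell(w)-1$.*
3. *If $\mathcal U$ and $\mathcal U'$ are intersections of nonempty finite families of spaces $\mathcal U_\tau$, and $w\in\mathcal U\setminus\mathcal U'$, then*

$$\ell(w+\mathcal U')>\ell\big(w+(\mathcal U\cap\mathcal U')\big)-1 . \tag{8}$$

Here the level of a coset is the least level of its elements. It exists because $\ell$ takes finitely many values on a finite-dimensional space.

*Proof of Lemma 4.* We use the following fact twice. If a monoid of matrices over a field of characteristic zero acts irreducibly, there are finitely many elements $Y_j$ of it and fixed matrices $Y_j^*$ such that

$$Y=\sum_j\operatorname{tr}(YY_j)\,Y_j^* \tag{9}$$

for all its elements $Y$. Indeed, its span is a simple algebra by Wedderburn's theorem. The radical of the trace form is an ideal not containing $I$, so it is zero. Take a basis $(Y_j)$ from the monoid and its dual basis.

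*An invariant module.* Put $\Gamma$ in block triangular form over $\mathbb R(z)$, with irreducible diagonal blocks. By Lemma 3(3), the traces of these blocks are bounded as $z\downarrow1$, so they lie in $\mathcal O$. By (9), the diagonal blocks of all elements of $\Gamma$ have uniformly bounded pole order at $1$. So do all blocks of the generators, by Lemma 3(4).

Any block of a product is a sum of terms, each containing at most $n-1$ off-diagonal blocks of generators, separated by diagonal blocks of elements of $\Gamma$. Hence pole orders are uniformly bounded on $\Gamma$.

In the original coordinates, let $\mathcal L_0$ be the $\mathcal O$-span of the columns of all elements of $\Gamma$. It is $\Gamma$-invariant, and $\mathcal O^n\subseteq\mathcal L_0\subseteq s^{-b}\mathcal O^n$ for some $b$. So it is free of rank $n$.

*Definition of $\ell$.* Take a composition series of the real $\Gamma$-module $\mathcal L_0/s\mathcal L_0$, and denote its length by $1/\delta$. Write it as

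$$s\mathcal L_0=\mathcal L_{-1}\subset\mathcal L_{-1+\delta}\subset\dots\subset\mathcal L_0,$$

and extend it to $t\in\delta\mathbb Z$ by $\mathcal L_{t-1}=s\mathcal L_t$. Put $\ell(w)=\inf\{t:w\in[\mathcal L_t]\}$. Properties 1 and 2 follow.

In an $\mathcal O$-basis of $\mathcal L_0$, an element of $\Gamma$ acts on $\mathcal L_0/s\mathcal L_0$ by its value at $1$. By continuity, this value has spectral radius at most one. By (9), $\Gamma$ therefore acts as a bounded set of matrices on each $\mathcal L_t/\mathcal L_{t-\delta}$.

*Property 3.* By Lemma 3(2), $\mathcal U=\ker(I-T)$ and $\mathcal U'=\ker(I-T')$ for some $T,T'\in\mathcal T$. For $T_\epsilon=(1-\epsilon)T+\epsilon T'$ with $0<\epsilon<1$, the same lemma gives $\ker(I-T_\epsilon)=\mathcal U\cap\mathcal U'$.

We may assume that $w$ has the least level $t$ in $w+(\mathcal U\cap\mathcal U')$. Suppose that $\ell(w-w')\le t-1$ for some $w'\in\mathcal U'$. Then $(I-T')(w-w')=[s\varphi]$ for some $\varphi\in\mathcal L_t$, and $(I-T_\epsilon)w=\epsilon[s\varphi]$. Consequently

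$$w_\epsilon=w-\epsilon[\Theta_{T_\epsilon}z\varphi]\in\mathcal U\cap\mathcal U'\cap[\mathcal L_t].$$

By boundedness, $w_\epsilon\to w$ in the finite-dimensional space $[\mathcal L_t]/[\mathcal L_{t-\delta}]$ as $\epsilon\to0$. The image of $\mathcal U\cap\mathcal U'\cap[\mathcal L_t]$ in that space is closed, so it contains the image of $w$. This contradicts the minimality of $t$. ∎

### 3.2 Vanishing messages

*Proof of Theorem 3.* Number the models in (5) from 1 to 4, and suppose that the messages vanish. Two identical agents with equal initial states have $\zeta=\hat\zeta=0$. So every element of $\mathcal U_\tau$ has zero message part, which we omit.

By (6), $w=(k,0)\in\mathcal U_1$ and $(k,1)\in\mathcal U_2$. By (5), the elements of $\mathcal U_1\cap\mathcal U_2$ are constants $(c,0)$. Thus $w\notin\mathcal U_2$, and $\Delta$ maps all of $w+(\mathcal U_1\cap\mathcal U_2)$ to $(1,0)$. Lemma 4 gives

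$$\ell\big((0,1)\big)\ge\ell(w+\mathcal U_2)>\ell\big(w+(\mathcal U_1\cap\mathcal U_2)\big)-1\ge\ell\big((1,0)\big).$$

Models 3 and 4 give the reverse strict inequality, a contradiction. ∎

### 3.3 Dimension of the messages

To handle an arbitrary dependence of the protocol on the model, we use Gallai's theorem [16, Ch. 2]. A *copy* of a finite set $F$ in a finite-dimensional real space is a set $a+tF$ with $t>0$. The theorem states that, for every $F$ and every number of colors, there is a finite set each of whose colorings contains a monochromatic copy of $F$.

**Lemma 5.** *Let $X$ be a finite-dimensional real space, let $X_0\subseteq X$ contain a copy of every finite set, and let $\mathscr W$ be a finite family of subspaces of $X$. For each $J$ in a finite index set, let $\mathcal C_g^J$, $g\in X_0$, be subspaces of a finite-dimensional space $\mathcal E^J$. Write $\mathcal C^J(K)=\sum_{g\in K}\mathcal C_g^J$.*

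*Then there are nondecreasing functions $r_J:\mathscr W\to\{0,\dots,\dim\mathcal E^J\}$ with these properties.*

1. *For every $x\in X$ there are a finite $K\subseteq X_0$ and points $g,\,g+tx\in K$, with $t>0$, both satisfying*

$$\dim\mathcal C^J\big(K\cap(\,\cdot\,+W)\big)=r_J(W)\quad\text{for all }J\text{ and }W\in\mathscr W. \tag{10}$$

2. *If $W$, $W'$, $W\cap W'$ and $W+W'$ belong to $\mathscr W$ and $r_J(W\cap W')=r_J(W')$, then $r_J(W+W')=r_J(W)$.*

*Proof of Lemma 5.* Call a family of finite subsets of $X_0$ *rich* if every finite subset of $X$ has a copy in some member. Suppose that the points of each member of a rich family are colored from a fixed finite palette. Then the classes of some one color form a rich family. Otherwise, choose a missing finite set for each color and apply Gallai's theorem to their union.

For a rich family $\mathscr K$, put

$$r_J(W)=\max_{K\in\mathscr K,\ g\in K}\dim\mathcal C^J\big(K\cap(g+W)\big).$$

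Choose $\mathscr K$ to minimize $\sum_{J,W}r_J(W)$. Every rich family of subsets of members of $\mathscr K$ then has the same functions $r_J$.

Color $g\in K$ by the list of dimensions in (10), and take a rich family of classes $K'\subseteq K$ of one color. Its functions are bounded above by this color, so the color must be $(r_J(W))$. Thus (10) holds at every point of every $K'$. Taking a copy of $\{0,x\}$ proves property 1.

For property 2, choose a linear map $\psi:W+W'\to W$ with $x-\psi x\in W'$. For a finite set $F$, let $F^*$ consist of all points $g+\psi(x-g)$ with $g,x\in F$ and $x-g\in W+W'$. Then $F\subseteq F^*$, and $(a+tF)^*=a+tF^*$. Hence the sets $F$ for which $F^*$ lies in some $K'$ form a rich family. For one such $F$ and some $g\in F$,

$$\dim\mathcal C^J\big(F\cap(g+W+W')\big)=r_J(W+W').$$

Take $x\in F\cap(g+W+W')$ and put $x'=g+\psi(x-g)\in K'$. By (10) and the hypothesis,

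$$\mathcal C_x^J\subseteq\mathcal C^J\big(K\cap(x'+W')\big)=\mathcal C^J\big(K\cap(x'+(W\cap W'))\big)\subseteq\mathcal C^J\big(K\cap(g+W)\big).$$

Summing over $x$ gives $r_J(W+W')\le r_J(W)$. ∎

*Proof of Theorem 2.* We find $2\nu-1$ disjoint intervals of levels and bound from below the dimension carried by each.

*Step 1: the agents.* Let $R=\mathbb R[s]/(s^\nu)$, with elements represented by polynomials of degree less than $\nu$. Let $X=R^{p-1}$, with standard basis $\mathbf e_1,\dots,\mathbf e_{p-1}$, and put $f\cdot g=\sum_lf_lg_l$. Write $y=(y^0,y')$ with $y'=(y^1,\dots,y^{p-1})$. We use three kinds of models.

- Model $*$ is $\Delta^\nu y=u$.
- Model $g$, for $g\in X$, is $\Delta^\nu y^0=u$ with $y'=g(\Delta)y^0$.
- Model $(f,c)$, for $f\in X$ with $f_{p-1}=1$ and $c\in R$, is $\Delta^\nu y^l=u^l$ for $0\le l\le p-2$, with $y^{p-1}$ determined by $f(\Delta)\cdot y'=c(\Delta)y^0$.

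Take as states the differences of order less than $\nu$ of the driven outputs. These models are then controllable and observable systems (1) with $(A_i-I)^\nu=0$. Their output relations hold for every input.

Identify $a\in R$ with the sequence $a(\Delta)\binom{k}{\nu-1}$, and regard $R\times X$ as a subspace of $\mathcal P$ with zero message part. By (6), $R\times X$ lies in $\mathcal E:=\mathcal U_*$. By Lemma 3(4), it suffices to bound $\dim\mathcal E$ from below.

*Step 2: intervals of levels.* Let $\Lambda$ be the finite set of levels of nonzero elements of $\mathcal E$. Let $\mathscr J$ consist of the intervals $(t-1,t]$ and $[t,t+1)$ with $t\in\Lambda$.

For $J\in\mathscr J$, let $\mathcal E^J$ be the space of elements of $\mathcal E$ with level in or below $J$, modulo those with level below $J$. Each subspace $\mathcal U\subseteq\mathcal E$ induces a subspace $\mathcal U^J\subseteq\mathcal E^J$. For pairwise disjoint intervals, $\sum_J\dim\mathcal E^J\le\dim\mathcal E$. Also,

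$$w\in\mathcal U,\quad \ell(w)\in J,\quad\ell(w+\mathcal U')\in J\quad\Longrightarrow\quad\mathcal U^J\not\subseteq\mathcal U'^J . \tag{11}$$

Fix an integer $b>|\Lambda|^\nu(\nu+1)^{|\mathscr J|}$. Let $\mathscr F$ be the finite set of $f\in X$ with $f_{p-1}=1$ whose other entries have all their $h=(p-2)\nu$ coefficients in $\{1,\dots,b\}$. For $f\in\mathscr F$ and $g\in X$, define

$$\mathcal Q_{f,g}=\mathcal E\cap\mathcal U_{(f,\,f\cdot g)},\qquad\mathcal C_g=\mathcal U_g\cap\bigcap_{f\in\mathscr F}\mathcal Q_{f,g}.$$

By (6), $(1,g)\in\mathcal C_g$. For $1\le j\le\nu$, put

$$\begin{aligned}
\alpha_j(g)&=\min\{\ell(w):w=(y,\rho)\in\mathcal C_g,\ \Delta^{j-1}y\ne0\},\\
\beta_j(f,g)&=\ell\big((0,s^{j-1}\mathbf e_{p-1})+\mathcal Q_{f,g}\big).
\end{aligned}$$

Both belong to $\Lambda$. For $\beta_j$, this is because $(0,s^{j-1}\mathbf e_{p-1})$ violates the output relation of the model $(f,f\cdot g)$. Applying $\Delta$ gives

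$$\alpha_j\le\alpha_{j+1}-1,\qquad\beta_{j+1}\le\beta_j-1 . \tag{12}$$

*Step 3: separation.* Let $g'=g+ts^{j-1}\mathbf e_{p-1}$ with $t>0$. We claim that

$$\mathcal C_{g'}^J\not\subseteq\mathcal Q_{f,g}^J \tag{13}$$

both for $J=(\alpha_j(g')-1,\alpha_j(g')]$ and for $J=[\beta_j(f,g),\beta_j(f,g)+1)$.

On $\mathcal C_{g'}\cap\mathcal Q_{f,g}$, the two output relations give $a(\Delta)y^0=0$ for a polynomial $a\equiv ts^{j-1}\pmod{s^\nu}$. Since $y^0$ is a polynomial sequence, $\Delta^{j-1}y=0$ on this intersection.

For the first interval, let $w$ attain $\alpha_j(g')$. Then $w\notin\mathcal Q_{f,g}$, and $w$ has the least level in its coset modulo the intersection. Now (8) and (11) give (13).

For the second interval, $(1,g)\in\mathcal Q_{f,g}$ implies $\ell((1,g')+\mathcal Q_{f,g})=\beta_j(f,g)$. By (8), some $w\in(1,g')+(\mathcal C_{g'}\cap\mathcal Q_{f,g})$ has level less than $\beta_j(f,g)+1$. Again (11) gives (13).

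When $j=\nu$, this last $w$ has $\Delta^{\nu-1}y\ne0$. Therefore

$$\alpha_\nu(g')<\beta_\nu(f,g)+1 . \tag{14}$$

*Step 4: uniform levels.* Color $g\in X$ by all the values $\alpha_j(g)$ and $\beta_j(f,g)$. As in the proof of Lemma 5, some color class $X_0$ contains a copy of every finite set. Write $\alpha_j$ and $\beta_j(f)$ for the values on $X_0$.

By (12) and (14), $\alpha_{\nu-1}<\beta_\nu(f)$ when $\nu\geq2$. Together with (12), this shows that for each $f$ the intervals

$$(\alpha_j-1,\alpha_j]\quad(1\le j\le\nu-1),\qquad[\beta_j(f),\beta_j(f)+1)\quad(1\le j\le\nu) \tag{15}$$

are pairwise disjoint. We call $j$ the index of the interval.

Put $X_{f,l}=\{x\in X:f\cdot x\in s^lR\}$ for $0\le l\le\nu$. Apply Lemma 5 to the family $\mathscr W$ of all intersections of these submodules. Let $l_J(f)$ be the least $l$ with $r_J(X_{f,l})=r_J(X_{f,\nu})$.

Let $J$ be an interval in (15) of index $j$. Take $K$, $g$ and $g'=g+tx$ from Lemma 5(1), with $x=s^{j-1}\mathbf e_{p-1}$. The space $\mathcal C^J(K\cap(g+X_{f,\nu}))$ lies in $\mathcal Q_{f,g}^J$. By (13), the space $\mathcal C^J(K\cap(g+X_{f,j-1}))$ does not. Also $\mathcal C_{g'}^J\ne0$. By (10),

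$$l_J(f)\ge j,\qquad r_J(W)\ge1\quad\text{for all }W\in\mathscr W. \tag{16}$$

Moreover, for $l=l_J(f)$ and $W\in\mathscr W$,

$$W\not\subseteq X_{f,l}\quad\Longrightarrow\quad r_J(W\cap X_{f,l})<r_J(W). \tag{17}$$

Indeed, $f\cdot W$ is an ideal of $R$, so $W+X_{f,l}=X_{f,l'}$ for some $l'<l$. Equality in (17) would contradict the minimality of $l$, by Lemma 5(2).

*Step 5: a long chain.* List the $h$ coefficients of $f\in\mathscr F$ in order of increasing degree, breaking ties in a fixed way. Color $f$ by all the values $\beta_j(f)$ and $l_J(f)$. There are fewer than $b$ colors.

Hence there are $f^{(0)},\dots,f^{(h)}$ of one color such that $f^{(i)}$ first differs from $f^{(0)}$ in position $i$. This follows by induction on the length of the list. For each of the $b$ values of the first coefficient, take such a system for the remaining positions. Two of these systems have the same color. Add any member of one to the other as $f^{(1)}$.

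These $f^{(i)}$ share the intervals (15). Fix one interval $J$, of index $j$. Put $l=l_J(f^{(0)})$, $m=(p-2)l$ and $W_i=X_{f^{(i)},l}$. We claim that every inclusion in the chain

$$X\supset W_0\supset W_0\cap W_m\supset W_0\cap W_m\cap W_{m-1}\supset\dots\supset\bigcap_{i=0}^mW_i$$

is strict. The first is strict because $l\ge1$. For $1\le i\le m$, position $i$ is the coefficient of some $s^a$, with $a<l$, in some entry $f_c$. Put

$$x=s^{l-1-a}\big(\mathbf e_c-f_c^{(0)}\mathbf e_{p-1}\big).$$

Then $f^{(i')}\cdot x=s^{l-1-a}(f_c^{(i')}-f_c^{(0)})$. This belongs to $s^lR$ for $i'=0$ and for $i'>i$, but not for $i'=i$. The claim follows.

By (17), $r_J$ drops at each of these $m+1$ inclusions. By (16),

$$\dim\mathcal E^J\ge m+2\ge(p-2)j+2 .$$

Summing over the intervals (15) gives

$$p+q\ge\dim\mathcal E\ge(p-2)\nu^2+2(2\nu-1)=p\nu^2-2(\nu-1)^2 .\qquad∎$$

## 4 Heterogeneous MAS with Introspective Agents

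Now allow linear terms in the agent's own state $x_i$ in all equations of (2). Each agent could then stabilize itself, a solution that [1] also sets aside.

We say that a solution *preserves common motions* if, for every strongly connected network and every free motion $y$ common to its agents, some initial condition gives $y_i-y\to0$ for all $i$. Protocol 1 has this property.

**Theorem 4.** *Let $p\ge2$ and $\chi=(z-1)^\nu$. Every introspective solution of Problem 1 for $\mathbb A(p,\chi)$ that preserves common motions satisfies*

$$p+q\ \ge\ (p-2)\frac{\nu(\nu+1)}2+2\nu .$$

*Proof of Theorem 4.* Lemmas 3–5 do not use (6), so they remain valid. We replace (6) as follows.

Let $y$ be a free motion common to finitely many models. Connect one agent of each model by a complete graph, and choose an initial state with $y_i-y\to0$. Take the spectral component of this state for the closed-loop eigenvalue $1$. It generates a polynomial trajectory with $y_i=y$, whose messages are equal by (3). Hence some $(y,\rho)$ belongs to all the corresponding spaces $\mathcal U_\tau$.

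In particular, $\mathcal C_g$ contains an element with output $(1,g)$, so every $\alpha_j(g)$ is defined. This is the only use of (6) in the parts of the preceding proof that concern the $\alpha_j$. Repeat that proof without the $\beta_j$, using the $\nu$ disjoint intervals $(\alpha_j-1,\alpha_j]$, $1\le j\le\nu$. It gives $p+q\ge\sum_{j=1}^\nu((p-2)j+2)$. ∎

**Remark 3.** For right-invertible introspective agents whose infinite zeros have order at most $\nu$, Protocol 3 of [1] can use $p$ chains of $\nu$ integrators as its target, with $q=p\nu$. Theorem 4 shows that for $p\ge3$ this linear growth cannot be retained, together with the common motions, once right-invertibility is dropped.

## 5 Numerical Example

We compute Protocol 1 for the four models (5), where $p=\nu=2$ and $q=8$. Each agent has state $(x,\Delta x)$. On $\mathcal M$ we use the coordinates $(P,V)=(y,\Delta y)\in\mathbb R^2\times\mathbb R^2$. The gains

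$$K_i=\begin{pmatrix}1&2\end{pmatrix},\qquad H=\begin{pmatrix}2I\\ I\end{pmatrix}$$

make $A_i-B_iK_i$ and $A-HC$ nilpotent. Write an element of $\tilde{\mathcal M}$ as $(a,P,V,b)\in(\mathbb R^2)^4$. Then

$$\tilde A(a,P,V,b)=(a+V-b,\ P+b,\ V,\ b),$$

$$\iota(P,V)=(0,P,V,V),\qquad\pi(a,P,V,b)=(a+P,\ V).$$

For model 1, the projection sets $a_2,P_2,V_2,b_2$ to zero. For model 2, it sets $a_2,V_2,b_2$ to zero and replaces $P_2$ and $V_1$ by their mean. Models 3 and 4 are obtained by exchanging the two output coordinates.

The projections mix $P$ with $V$. For this reason $P$ is driven by a separate velocity $b$, and the discrepancy $V-b$ is accumulated in $a$.

Theorem 1 gives the following for every strongly connected graph and any number of agents.

- *Case I.* If all agents have the same model, they synchronize to a free motion of that model, possibly a ramp.
- *Case II.* If exactly models 1 and 2 occur, the outputs converge to a common constant $(c,0)$.
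- *Case III.* If all four models occur, the outputs converge to zero, their only common free motion.

In Case II, take $\eta_i=((-1,0),(1,0),0,0)$ for all $i$ and all other states zero. This is an equilibrium with zero outputs and nonzero messages. By Theorem 3, no LTI solution for these four models can avoid persistent messages altogether.
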